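# WHICH LOSSES OBEY THE CESÀRO BOUND FOR RECURSIVE δ-FUNCTION DENSITY ESTIMATORS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng and Serfling (1979) showed that the mean integrated squared error of a recursive δ-function density estimator never exceeds the Cesàro mean of the errors of its nonrecursive counterparts. We determine which other losses have this property. For a nonnegative convex loss Φ at a point, the bound holds for all densities and all δ-sequences if and only if Φ is affine or has a log-convex second derivative. For nonnegative δ-sequences it therefore holds, with constant 1, for squared Hellinger distance, both Kullback–Leibler divergences, and the Jensen–Shannon and χ² divergences. Among divergences of at most linear growth the condition is again necessary. In particular the bound fails for the $L_1$ error, and we find its replacement. When the δ-functions are probability densities, the recursive $L_1$ risk is at most a universal constant times the 2/3 power of the Cesàro mean, and the exponent 2/3 is best possible.

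*Key phrases:* Recursive density estimation; Cesàro means; log-convexity; Hellinger distance; Kullback–Leibler divergence; $L_1$ error.

## 1. Introduction and a one-step lemma

Let $X_1,X_2,\ldots$ be independent with density $f$ on the real line, and let $\delta_1,\delta_2,\ldots$ be integrable Borel functions. The δ-function estimator of $f$ is

$$f_n(x)=n^{-1}\sum_{i=1}^n\delta_n(x-X_i),\tag{1.1}$$

and its recursive version, due in the kernel case to Wolverton and Wagner (1969), is

$$\tilde f_n(x)=n^{-1}\sum_{i=1}^n\delta_i(x-X_i).\tag{1.2}$$

With $J$ denoting mean integrated squared error, Cheng and Serfling (1979) proved that

$$J(f,\tilde f_n)\le n^{-1}\sum_{i=1}^n J(f,f_i).\tag{1.3}$$

We call (1.3) the *Cesàro bound*. It requires no smoothness of $f$ and no regularity of $\{\delta_n\}$, so any risk bound for (1.1) immediately yields one for (1.2). Its proof treats variance and squared bias separately. Other losses have no such decomposition, and one might expect (1.3) to be peculiar to squared error.

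We ask for which losses the Cesàro bound is true. Section 2 gives the answer, which includes the standard smooth divergences between densities. Section 3 treats the $L_p$ errors, which are excluded when $p\ne2$. It finds the exact power of the Cesàro mean that controls them when $1\le p<2$ and $\delta_n\ge0$.

Throughout, $I$ is either $(-\infty,\infty)$ or $(0,\infty)$, with closure $\bar I$, and $\Phi:I\to[0,\infty)$ is convex. In the second case we set $\Phi(0)=\Phi(0+)\le\infty$. We use the convention $0\cdot\infty=0$. Write

$$\Phi\in\mathcal L\quad\text{if }\Phi\text{ is affine, or if }\Phi\in C^2(I),\ \Phi''>0\text{ and }\log\Phi''\text{ is convex.}$$

For a random variable $Y$, let $\bar Y_m$ be the mean of $m$ independent copies $Y_1,\ldots,Y_m$ of $Y$. In place of the bias–variance decomposition, we compare one step of the recursion with one whole nonrecursive estimate.

**LEMMA.** *The following are equivalent.*

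(a) $\Phi\in\mathcal L$.

(b) *For every $z\in\bar I$, every integrable $\bar I$-valued $Y$, every integer $m\ge1$ and every $0<\gamma\le1/m$,*

$$E\Phi\big((1-\gamma)z+\gamma Y\big)\le(1-\gamma)\Phi(z)+\gamma E\Phi(\bar Y_m).\tag{1.4}$$

(c) *For some integer $m\ge2$, inequality (1.4) holds with $\gamma=1/m$ for all $z\in I$ and all $Y$ taking finitely many values in $I$.*

**PROOF.** Clearly (b) implies (c).

*(a) implies (b).* The affine case is an identity, so let $\psi=\Phi''$ be positive and log-convex. The increments of $\log\psi$ are monotone, and so

$$st\,[\psi(w)\psi(w+s+t)-\psi(w+s)\psi(w+t)]\ge0$$

whenever the four arguments lie in $I$. Hence, if $w$, $w+u$, $w+v$ and $w+u+v$ lie in $I$,

$$\begin{aligned}
&\Phi(w+u+v)-\Phi(w+u)-\Phi(w+v)+\Phi(w)\\
&\qquad=uv\int_0^1\!\!\int_0^1\psi(w+su+tv)\,ds\,dt\\
&\qquad\ge\frac{[\Phi'(w+u)-\Phi'(w)]\,[\Phi'(w+v)-\Phi'(w)]}{\psi(w)}.
\end{aligned}\tag{1.5}$$

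Suppose first that $z\in I$ and that $Y$ takes finitely many values in $I$. Put

$$\xi_j=(Y_j-z)/m,\qquad S_k=z+\xi_1+\cdots+\xi_k,\qquad a_k=E\Phi(S_k),\qquad 0\le k\le m.$$

For $k\le m-2$, apply (1.5) with $w=S_k$, $u=\xi_{k+1}$ and $v=\xi_{k+2}$. The four points are convex combinations of $z$ and the $Y_j$, so they lie in $I$. Given $S_k$, the two bracketed factors in (1.5) are independent and identically distributed, and the expectation of their product is a square. Therefore

$$a_{k+2}-2a_{k+1}+a_k\ge0.$$

The sequence $(a_k)$ is thus convex, which gives $a_1\le(1-1/m)a_0+a_m/m$. Now $S_m=\bar Y_m$ and

$$(1-\gamma)z+\gamma Y_1=(1-\gamma m)z+\gamma mS_1.$$

By convexity of $\Phi$, the left side of (1.4) is at most $(1-\gamma m)a_0+\gamma ma_1\le(1-\gamma)a_0+\gamma a_m$, as required.

For general $z$ and $Y$, take increasing finite partitions of the line that generate the Borel sets. Let $Y^{(r)}$ be the conditional mean of $Y$ given its cell in the $r$-th partition, so that $Y^{(r)}\to Y$ a.s. The map $A_r(y)=(1-1/r)y+1/r$ sends $\bar I$ into $I$, so (1.4) holds for $A_rz$ and $A_rY^{(r)}$. We have $\Phi(A_ry)\le\Phi(y)+\Phi(1)/r$, and Jensen's inequality gives $E\Phi(\bar Y^{(r)}_m)\le E\Phi(\bar Y_m)$. Let $r\to\infty$ and apply Fatou's lemma on the left.

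*(c) implies (a).* Inequality (1.4) is linear in $\Phi$ and is preserved under translation. It therefore holds for a mollification $F$ of $\Phi$, at each interior point $z$ of the domain of $F$ and for all finitely valued $Y$ sufficiently close to $z$.

Fix a real $b$. Let $\xi=bt^2\pm t$ with equal probabilities, and take $Y=z+m\xi$. Write $TF(w)=EF(w+\xi)$, and let $D$ denote differentiation. By Taylor's formula,

$$(T-1)F=t^2(bD+\tfrac12D^2)F+O(t^3),$$

locally uniformly, and the same holds for all derivatives of $F$. Thus (c) gives

$$\begin{aligned}
0&\le[T^m-mT+(m-1)]F(z)=\sum_{j=2}^m\binom mj(T-1)^jF(z)\\
&=\binom m2t^4\big[b^2F''+bF'''+\tfrac14F''''\big](z)+O(t^5).
\end{aligned}$$

Letting $t\to0$ and putting $\lambda=2b$, we obtain $(e^{\lambda y}F'')''\ge0$ for every real $\lambda$.

Now let the mollification shrink. The distribution $e^{\lambda y}\Phi''$ has nonnegative second derivative on $I$, so it is a convex function. The case $\lambda=0$ shows that $\Phi\in C^2(I)$. Put $\psi=\Phi''\ge0$. For all $\lambda$,

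$$2\psi(y)\le e^{-\lambda h}\psi(y-h)+e^{\lambda h}\psi(y+h),$$

and taking the infimum over $\lambda$ gives $\psi(y)^2\le\psi(y-h)\psi(y+h)$.

If $\psi$ has a zero, then it vanishes midway between that zero and any $y\in I$. Iteration and continuity give $\psi(y)=0$, so $\Phi$ is affine. Otherwise $\log\psi$ is continuous and midpoint convex, and hence convex. □

The test for log-convexity in the last step is classical (Montel (1928)). For a utility function $-\Phi$, log-convexity of $\Phi''$ is the *decreasing absolute prudence* of Kimball (1993). The effect of adding independent risks has long been studied in economics; see, for example, Ross (1999). We have not met the equivalence above in that literature.

## 2. On the losses for which the Cesàro bound holds

Two lines of earlier work bear on the question. The first compares (1.1) and (1.2) for estimators of kernel type. Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009) compute asymptotic efficiencies for smooth $f$ and regularly behaved bandwidths. Comte and Marie (2020) bound the risk of (1.2) and select its bandwidths from the data. These comparisons concern squared error. For the $L_1$ error, consistency of recursive kernel estimators is studied by Devroye (1979) and Devroye and Györfi (1985). We know of no previous analogue of (1.3) for a nonquadratic loss and arbitrary nonnegative $\delta_n$.

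The second line concerns convolution inequalities of Raşa type. Extending work of Mrowiec, Rajba and Wąsowicz (2017), Komisarski and Rajba (2018) show that $\mu_1*\cdots*\mu_n$ precedes $n^{-1}\sum_i\mu_i^{*n}$ in the convex order, provided that the laws $\mu_i$ have finite means and are pairwise stochastically ordered. That result allows every convex loss but restricts the laws. The restriction is ill suited to density estimation, since the variables $\delta_i(x-X_1)$ typically have nearly equal means and very different spreads. We allow all laws and determine the losses.

**THEOREM 1.** *Fix $x$ and $n\ge2$. The inequality*

$$E\Phi(\tilde f_n(x))\le n^{-1}\sum_{i=1}^nE\Phi(f_i(x))\tag{2.1}$$

*holds for every density $f$ and all $\bar I$-valued $\delta_1,\ldots,\delta_n$ with $E|\delta_i(x-X_1)|<\infty$ if and only if $\Phi\in\mathcal L$.*

**PROOF.** Let $\Phi\in\mathcal L$. For $i\ge2$, condition on $X_1,\ldots,X_{i-1}$ and apply (1.4) with $z=\tilde f_{i-1}(x)$, $Y=\delta_i(x-X_i)$, $m=i$ and $\gamma=1/i$. Since $\bar Y_i$ has the law of $f_i(x)$,

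$$i\,E\Phi(\tilde f_i(x))\le(i-1)\,E\Phi(\tilde f_{i-1}(x))+E\Phi(f_i(x)).$$

As $\tilde f_1=f_1$, induction gives (2.1).

Conversely, let $z\in I$ and let $Y$ take finitely many values in $I$. Take $f$ uniform on $[0,1]$, and choose step functions $\delta_i$ such that $\delta_i(x-X_1)=z$ for $i<n$ and $\delta_n(x-X_1)$ has the law of $Y$. Then (2.1) is statement (c) of the lemma with $m=n$. □

Taking $\Phi(y)=(y-f(x))^2$ and integrating over $x$ recovers (1.3).

Now let $I=(0,\infty)$ and $\Phi(1)=0$, and put $\Phi'(\infty)=\lim_{y\to\infty}\Phi(y)/y$. The associated divergence of a function $g\ge0$ from $f$ is

$$D_\Phi(f,g)=\int_{\{f>0\}}f\,\Phi(g/f)\,dx+\Phi'(\infty)\int_{\{f=0\}}g\,dx.$$

For an estimator $g$ we write $J_\Phi(f,g)=E\,D_\Phi(f,g)$.

**THEOREM 2.** *If $\Phi\in\mathcal L$, then for every density $f$, all nonnegative $\delta_i$ and every $n$,*

$$J_\Phi(f,\tilde f_n)\le n^{-1}\sum_{i=1}^nJ_\Phi(f,f_i).\tag{2.2}$$

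*If $\Phi\notin\mathcal L$ and $\Phi'(\infty)<\infty$, then for each $n\ge2$ there are compactly supported probability densities $f,\delta_1,\ldots,\delta_n$ for which (2.2) is false.*

**PROOF.** We have $E\delta_i(x-X_1)<\infty$ for almost all $x$. Where $f(x)>0$, the function $y\mapsto f(x)\Phi(y/f(x))$ belongs to $\mathcal L$ whenever $\Phi$ does, so we may integrate (2.1). On $\{f=0\}$ the two sides of (2.2) receive equal contributions, because $E\tilde f_n=n^{-1}\sum_iEf_i$. This proves the first assertion.

If $\Phi\notin\mathcal L$, the lemma provides $z>0$ and a finitely valued $Y>0$ with

$$\Delta(Y):=(1-n^{-1})\Phi(z)+n^{-1}E\Phi(\bar Y_n)-E\Phi\big(z+(Y-z)/n\big)<0.$$

Let $y(u)$ be a step function of period 1 that has the law of $Y$ when $u$ is uniform on $[0,1]$. For small $\eta>0$, let $f=1-\eta$ on $A=[0,1]$, $f=\eta$ on $B=[2,3]$, and $f=0$ elsewhere. On $[-3,3]$ put

$$\delta_1=\cdots=\delta_{n-1}=\eta z,\qquad
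\delta_n(u)=\begin{cases}\eta z,&-3\le u\le1,\\ \eta\,y(u),&1<u\le3.\end{cases}$$

Complete each $\delta_i$ to a probability density by spreading the remaining mass uniformly on $[4,5]$. All risks in (2.2) are then finite.

For $x\in A$, every estimator equals $\eta z$, so $A$ contributes equally to the two sides. So does $\{f=0\}$, as before. For $x\in B$ we have $\delta_i(x-X_1)/f(x)=z$ when $i<n$. The ratio $\delta_n(x-X_1)/f(x)$ has the law of a variable $Y_\eta$ that equals $Y$ with probability $1-\eta$ and $z$ with probability $\eta$. The right side of (2.2) minus the left is therefore $\eta\,\Delta(Y_\eta)$. This is negative for small $\eta$, since $\Delta(Y_\eta)\to\Delta(Y)$. □

Each of the following losses has log-convex $\Phi''$ and so satisfies (2.2). The names refer to the case where $g$ is a probability density.

| Loss | $\Phi(y)$ | $\Phi''(y)$ |
|---|---|---|
| Squared Hellinger | $(\sqrt y-1)^2$ | $\tfrac12y^{-3/2}$ |
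| $\int f\log(f/g)$ | $y-1-\log y$ | $y^{-2}$ |
| $\int g\log(g/f)$ | $y\log y-y+1$ | $y^{-1}$ |
| χ² | $(y-1)^2$ | $2$ |
| Jensen–Shannon | $y\log y-(1+y)\log\frac{1+y}2$ | $[y(1+y)]^{-1}$ |
| Triangular | $(y-1)^2/(y+1)$ | $8(1+y)^{-3}$ |

The power divergences, with $\Phi''(y)=y^{\alpha-2}$, belong to $\mathcal L$ exactly when $\alpha\le2$. The $L_1$ error, with $\Phi(y)=|y-1|$, falls under the second part of Theorem 2.

Since the lemma is applied conditionally on the past, it also covers δ-functions chosen from the data, as well as other step sizes. Let $0<\gamma_n\le1$ be constants with $\gamma_1=1$, and put

$$g_n=(1-\gamma_n)g_{n-1}+\gamma_n\,\delta_n(\cdot-X_n).$$

Let $R_m(\delta)$ be the risk $J_\Phi$ of the nonrecursive estimator formed from a *fixed* function $\delta$ and $m$ observations.

**THEOREM 3.** *Let $\Phi\in\mathcal L$, and let each $\delta_n$ be a nonnegative integrable function chosen measurably from $X_1,\ldots,X_{n-1}$. Then*

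$$E[D_\Phi(f,g_n)\mid X_1,\ldots,X_{n-1}]\le(1-\gamma_n)D_\Phi(f,g_{n-1})+\gamma_nR_{\lfloor1/\gamma_n\rfloor}(\delta_n).\tag{2.3}$$

*If $\gamma_n=1/n$, $0\le r<1$ and $\sum_n n^{r-1}R_n(\delta_n)<\infty$ a.s., then $n^rD_\Phi(f,g_n)\to0$ a.s.*

**PROOF.** For (2.3), integrate (1.4) over $x$ as in Theorem 2, taking $m=\lfloor1/\gamma_n\rfloor$.

For the second assertion, put $V_n=n^rD_\Phi(f,g_n)$. By (2.3) and induction, each $V_n$ is a.s. finite. Since $(1-1/n)^{1-r}\le1-(1-r)/n$,

$$E[V_n\mid X_1,\ldots,X_{n-1}]\le V_{n-1}-\frac{1-r}{n}V_{n-1}+n^{r-1}R_n(\delta_n).$$

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted variables satisfy $E[V_n\mid\mathcal F_{n-1}]\le V_{n-1}-\zeta_{n-1}+\beta_{n-1}$ and $\sum\beta_n<\infty$ a.s., then a.s. $V_n$ converges and $\sum\zeta_n<\infty$. Here this gives $\sum V_{n-1}/n<\infty$, so the limit of $V_n$ is zero. □

By (2.2), if the nonrecursive risks are finite and $O(n^{-r})$ with $0<r<1$, then the recursive risk is also $O(n^{-r})$. Cesàro averaging does not preserve the faster rate $n^{-1}\log n$ of Watson and Leadbetter (1963), but (2.3) supplies a remedy. Given a nonrandom sequence $\{\delta_n\}$, take $\gamma_n=2/(n+1)$ and use $\delta_{m(n)}$ at step $n$, where $m(n)=\lfloor(n+1)/2\rfloor$. Induction gives

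$$J_\Phi(f,g_n)\le\frac2{n(n+1)}\sum_{i=1}^n i\,J_\Phi(f,f_{m(i)}),$$

which preserves that rate. The same proof applies to mean integrated squared error, with signed $\delta_n$ allowed.

## 3. On the $L_p$ errors

The δ-functions are again nonrandom. For $p\ge1$ put

$$J_p(f,g)=E\int|g-f|^p\,dx,\qquad \bar J_{p,n}=n^{-1}\sum_{i=1}^nJ_p(f,f_i).$$

The function $|y-a|^p$, with $a\in I$, belongs to $\mathcal L$ only for $p=2$. We show that a constant factor restores the Cesàro bound when $p>2$, whereas for $p<2$ the exponent must change.

Below, $C$ and $\kappa$ denote positive constants depending only on $p$, and $\asymp$ denotes equality up to such constants. For independent centered $W_i$ we use the Marcinkiewicz–Zygmund inequality (Chow and Teicher (1997), Section 10.3),

$$E\Big|\sum W_i\Big|^p\asymp E\Big(\sum W_i^2\Big)^{p/2},\qquad p\ge1,\tag{3.1}$$

and the inequality of Rosenthal (1970),

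$$E\Big|\sum W_i\Big|^p\asymp\sum E|W_i|^p+\Big(\sum EW_i^2\Big)^{p/2},\qquad p\ge2.\tag{3.2}$$

**THEOREM 4.** *If $p\ge2$, then $J_p(f,\tilde f_n)\le C\bar J_{p,n}$ for all $f$ and $\{\delta_i\}$. If $1\le p<2$, $f\in L_p$ and all $\delta_i\ge0$, then*

$$J_p(f,\tilde f_n)\le C\Big[\bar J_{p,n}+\Big(\int f^p\Big)^{1-\theta}\bar J_{p,n}^{\,\theta}\Big],\qquad\theta=\frac{2p}{p+2}.\tag{3.3}$$

*In particular, if the $\delta_i$ are probability densities, then for every density $f$,*

$$J_1(f,\tilde f_n)\le C\,\bar J_{1,n}^{\,2/3}.\tag{3.4}$$

**PROOF.** Fix an $x$ at which every $Y_i=\delta_i(x-X_i)$ is integrable. Put

$$a=f(x),\quad\mu_i=EY_i,\quad W_i=\frac{Y_i-\mu_i}{n},\quad e_i=E|f_i(x)-a|^p,\quad\bar e=n^{-1}\sum_{i=1}^ne_i.$$

We may assume $\bar e<\infty$. Let $T_i$ be the sum of $n$ independent copies of $W_i$. A mean of $n$ observations is the average of the means of its subsets of size $i$, so Jensen's inequality gives $E|T_i+\mu_i-a|^p\le e_i$. Consequently

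$$|\mu_i-a|^p\le e_i,\qquad E|T_i|^p\le2^pe_i.\tag{3.5}$$

In particular $|E\tilde f_n(x)-a|^p\le\bar e$, and it remains to bound $E|\sum_iW_i|^p$.

For $p\ge2$, inequality (3.2) and the convexity of $t^{p/2}$ give

$$E\Big|\sum_iW_i\Big|^p\le\frac Cn\sum_i\Big[nE|W_i|^p+(nEW_i^2)^{p/2}\Big]\le\frac Cn\sum_iE|T_i|^p\le C\bar e.$$

Integration over $x$ proves the first assertion.

Now let $1\le p<2$ and $\delta_i\ge0$. Split the indices into $H=\{i:\mu_i>2a\}$ and its complement $G$.

For $i\in H$, (3.5) gives $a^p\le e_i$, and hence $Ef_i(x)^p\le2^pe_i$. The function $y^p$ belongs to $\mathcal L$ on $(0,\infty)$. Theorem 1, with $\delta_i$ replaced by $0$ for $i\in G$, therefore gives $E(n^{-1}\sum_HY_i)^p\le2^p\bar e$. After centering,

$$E\Big|\sum_{i\in H}W_i\Big|^p\le4^p\bar e.\tag{3.6}$$

For $i\in G$ we use the representation

$$t^{p/2}=\kappa\int_0^\infty(1-e^{-st})\,\nu(ds),\qquad\nu(ds)=s^{-1-p/2}\,ds.$$

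Put $N_i(s)=nE(1-e^{-sW_i^2})$. Since $1-(1-N_i/n)^n\ge\frac12\min(1,N_i)$, inequalities (3.1) and (3.5) give

$$q_i:=\int\min(1,N_i)\,d\nu\le CE|T_i|^p\le Ce_i.\tag{3.7}$$

Since $1-\prod_G(1-N_i/n)\le\min(1,n^{-1}\sum_GN_i)$, inequality (3.1) also gives

$$E\Big|\sum_{i\in G}W_i\Big|^p\le C\int\min\Big(1,\ n^{-1}\sum_{i\in G}N_i\Big)\,d\nu.\tag{3.8}$$

To pass from (3.7) to (3.8), we need to control $N_i$ where it exceeds 1. We do so by combining two bounds. First, $1-e^{-t}\le\sqrt t$ and $Y_i\ge0$ give

$$N_i(s)\le\sqrt s\,E|Y_i-\mu_i|\le2\mu_i\sqrt s\le4a\sqrt s.$$

Second, $N_i$ is concave and nondecreasing with $N_i(0)=0$. If $N_i(s)>1$, it follows that $N_i\ge1$ on $[s/N_i(s),\infty)$, and so

$$q_i\ge\frac2p\Big(\frac{N_i(s)}s\Big)^{p/2}\ge\Big(\frac{N_i(s)}s\Big)^{p/2}.$$

Writing $N_i=N_i^{p/2}N_i^{1-p/2}$ where $N_i>1$, we conclude that for all $s>0$,

$$N_i(s)\le\min(1,N_i(s))+q_i\,s^{p/2}(4a\sqrt s)^{1-p/2}.$$

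Use this in (3.8) for $s\le\rho^{-2}$, and bound the integrand by 1 for $s>\rho^{-2}$. For every $\rho>0$ we obtain

$$E\Big|\sum_{i\in G}W_i\Big|^p\le C\big[\bar e+\bar e\,(a/\rho)^{1-p/2}+\rho^p\big].$$

Choose $\rho^{1+p/2}=\bar e\,a^{1-p/2}$, or let $\rho\downarrow0$ if this quantity is zero. Together with (3.6) and the bound on the bias, this yields

$$E|\tilde f_n(x)-a|^p\le C\big[\bar e+a^{p(1-\theta)}\bar e^{\,\theta}\big].$$

Integration over $x$ and Hölder's inequality give (3.3). For (3.4), note that $\int f=1$ and $\bar J_{1,n}\le2$. □

The exponent $\theta$ is attained by estimators of kernel type, $\delta_i(u)=c_i^{-1}K(u/c_i)$.

**THEOREM 5.** *Let $1\le p<2$, let $f$ be uniform on $[0,1]$, and let $K$ be uniform on $[-\frac12,\frac12]$. There are bandwidths with $c_i\to0$ and $ic_i\to\infty$ such that, for all large $n$,*

$$\bar J_{p,n}\le Cn^{-(p+2)/12},\qquad J_p(f,\tilde f_n)\ge\kappa n^{-p/6}.\tag{3.9}$$

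*There are also nonincreasing such bandwidths for which (3.9) holds along a subsequence. Thus the exponent $\theta$ in (3.3) cannot be increased, even for monotone bandwidths.*

**PROOF.** Suppose $c_i\le1$. The bias of $f_i$ is bounded by 1 and vanishes outside a set of length $2c_i$. The variance is at most $(ic_i)^{-1}$ and vanishes outside $[-\frac12,\frac32]$. Hence

$$J_p(f,f_i)\le C[c_i+(ic_i)^{-p/2}].\tag{3.10}$$

Let $A=\{\lfloor k^{6/5}\rfloor:k\ge1\}$. Take $c_i=i^{-5/6}$ for $i\in A$ and $c_i=i^{-1/2}$ otherwise. The right side of (3.10) is $O(i^{-p/12})$ on $A$ and $O(i^{-p/4})$ off $A$. Therefore

$$\bar J_{p,n}=O(n^{-1/6-p/12}+n^{-p/4}),$$

which is $O(n^{-(p+2)/12})$ because $p\ge1$.

For the lower bound, take $x\in[\frac14,\frac34]$ and $n$ large. There are at least $\kappa n^{5/6}$ indices $i$ in $A\cap(n/2,n]$. For each of them, the event $|x-X_i|\le c_i/2$ has probability $c_i\ge n^{-5/6}$, and on that event

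$$W_i=(c_i^{-1}-1)/n\ge\tfrac12n^{-1/6}.$$

These events are independent, so at least one occurs with probability bounded away from zero. By (3.1), $E|\sum_iW_i|^p\ge\kappa n^{-p/6}$. Since $E|\tilde f_n(x)-f(x)|^p\ge2^{-p}E|\sum_iW_i|^p$, integration over $x$ completes the proof of (3.9).

For monotone bandwidths, put $m_1=2$ and $m_{k+1}=\lceil m_k^{5/3}\rceil$. Take $c_1=c_2=1$ and $c_i=m_k^{-5/6}$ for $m_k<i\le m_{k+1}$. Consider $n=m+\lceil m^{5/6}\rceil$, where $m=m_{k+1}$. By (3.10), the ranges $i\le m_k$, $m_k<i\le m$ and $m<i\le n$ contribute to $n\bar J_{p,n}$ the amounts

$$O(m^{3/5}),\qquad O(m^{1-p/4}),\qquad O(m^{5/6-p/12}),$$

respectively. This gives the first inequality in (3.9). The preceding argument, applied to the indices $m<i\le n$, gives the second.

Finally, $n^{-p/6}=(n^{-(p+2)/12})^\theta$, so no larger exponent is possible in (3.3). □

For $p=1$, then, the Cesàro mean of the nonrecursive risks can be $O(n^{-1/4})$ while the recursive risk is of exact order $n^{-1/6}$.

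Nonnegativity of the $\delta_i$ cannot be dropped from (3.4). With $f$ and $K$ as in Theorem 5 and $c_i=i^{-1/2}$, add to $\delta_i$ the function $i\cos(2\pi i^2u)1_{[-1,1]}(u)$ whenever $i$ is a power of 2. The added function has integral zero. It changes the integrated bias by $O(1/i)$ and adds $O(\sqrt i)$ to $J_1(f,f_i)$, so $\bar J_{1,n}\to0$ still holds. But when $n$ is a power of 2 and $x\in[0,1]$,

$$E\Big|\sum_iW_i\Big|\ge E|W_n|\ge\frac2\pi-\frac2n,$$

and so $J_1(f,\tilde f_n)\ge1/\pi-1/n$.

The sharpness in Theorem 5 is relative to the Cesàro mean, which is the quantity appearing in (1.3). If the $\delta_n$ are probability densities and the individual risks satisfy $J_1(f,f_n)=O(n^{-r})$ with $0<r<1$, then (3.4) gives $J_1(f,\tilde f_n)=O(n^{-2r/3})$. We do not claim that this rate is optimal under that stronger hypothesis.

Finally, all the upper bounds above are proved at a fixed $x$ and then integrated. They therefore hold unchanged in $\mathbb R^d$, and for location-dependent weights $\delta_n(x,X_i)$ under the same sign and integrability conditions.
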